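# How close to the null can an adaptive-to-model test remain omnibus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive-to-model test of Zhu, Guo and Zhu for partially parametric single-index models stops being omnibus at distance $n^{-1/2}$ from the null. Its authors suggested that a better estimate of the structural dimension would repair this. We determine how far any repair can go when the dimensions are fixed, the null model is smooth and identifiable, and the error is independent of the covariates. First, for a given error law, a repair at distance $n^{-1/2}$ exists if and only if the law has infinite Fisher information. Second, let the unknown error density be bounded, with an $L_2$ modulus of continuity of exact order $t^\gamma$, $0<\gamma<1$. Put $r_n=n^{-3/(4\gamma+2)}$, $(n\sqrt{\log n})^{-1}$ or $n^{-2/(4\gamma+1)}$ according as $\gamma$ is above, equal to or below $1/4$. Against a centred departure of size $o(r_n)$, every test that is valid over this class has trivial power along a subsequence, for some fixed density in the class. Third, for any vanishing size of larger order than $r_n$, we construct an adaptive-to-model test that is consistent throughout the class against every fixed departure outside the span of the constants and the model's gradient.

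## 1 Introduction

Let a response $Y$ and covariates $(X,W)\in\mathbb R^{p_1+p_2}$ satisfy, under the null hypothesis,
$$H_0:\quad Y=G(\beta^\top X,W,\theta)+\epsilon. \tag{1.1}$$
The function $G$ is known and the parameters $\beta$ and $\theta$ are not. The error is independent of the covariates and has an unknown continuous distribution $F$.

Zhu, Guo and Zhu (2015), hereafter ZGZ, checked (1.1) against mean functions of $(B^\top X,W)$, where $B$ has an unknown number $q$ of columns. They inserted estimates of $B$ and $q$ into a residual-marked empirical process. Under $H_0$ their estimate $\hat q$ tends to one, and the test reduces to a directional test of the kind studied by Stute and Zhu (2002). Under a fixed alternative, further directions are brought in. This is the adaptive-to-model principle of Guo et al. (2016).

The principle runs into difficulty under the local alternatives
$$H_{1n}:\quad Y=G(\beta^\top X,W,\theta)+C_n\,g(B^\top X,W)+\epsilon,\qquad 0<C_n\to0. \tag{1.2}$$
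For $C_n=n^{-1/2}$, Lemma 3.1 of ZGZ shows that $\hat q$ again tends to one, so their test is directional. Their Remark 3.2 suggests that an improved estimate of $q$ would restore the omnibus property.

Zhu, Wang and Zhu (2016) then proposed a double ridge ratio criterion for $C_n\asymp n^{-a}$ with $a<1/2$. It also returns the null dimension at $n^{-1/2}$. Tan and Zhu (2019) met the same behaviour with a diverging number of predictors, and Li et al. (2023) used an estimated dimension to choose between two statistics. These results concern particular procedures. We ask what is possible for all procedures.

The answer depends on $F$. If its Fisher information is finite, contiguity rules out the suggested repair. If the information is infinite, we show that a repair exists for smooth null models. The main question is then how far below $n^{-1/2}$ one can go without knowing $F$. We answer it for the class of bounded densities whose $L_2$ modulus of continuity has exact order $t^\gamma$. The threshold for this class is
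$$r_n=\begin{cases}n^{-3/(4\gamma+2)},&1/4<\gamma<1,\\ (n\sqrt{\log n})^{-1},&\gamma=1/4,\\ n^{-2/(4\gamma+1)},&0<\gamma<1/4.\end{cases} \tag{1.3}$$
The lower bound applies to every test and every centred, square-integrable $g$, even if $F$ is the only unknown. The upper bound is attained by an adaptive-to-model test, under smoothness and identifiability conditions on the null model.

The closest earlier work concerns location estimation. With finite information, not knowing $F$ costs nothing asymptotically when estimating a centre of symmetry or a slope (Stone 1975, Bickel 1982). With a known irregular density, rates faster than $n^{-1/2}$ are classical (Ibragimov and Has'minskii 1981). Kao et al. (2024) and Compton and Valiant (2025) attained such rates, up to logarithms, for certain families of unknown densities.

Compton and Valiant also proved that the two-point testing rate is not always attainable, using unimodal densities that change with $n$. Compton and Schramm (2026) noted that this leaves open the case of a fixed, unknown, symmetric density. Our lower bound uses fixed symmetric densities, with no unimodality constraint, and it has a matching upper bound. For these densities the two-point rate is $n^{-1/(2\gamma)}$, which is polynomially faster than (1.3). The value $n^{-3/4}$ of (1.3) at $\gamma=1/2$ occurs in a different problem, the estimation of a lag between noisy Brownian motions (Koike 2016). To our knowledge, the threshold (1.3) is new.

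Section 2 formalises model adaptation and treats root-$n$ alternatives. Section 3 gives the lower bound. Section 4 constructs the test and studies its size and power. Section 5 discusses what is left open. The conditions and proofs are in the Appendix.

## 2 Model adaptation and structural dimension estimation

### 2.1 A brief review of model adaptation

Write $Z=(X,W)$, $\vartheta=(\beta,\theta)\in\mathbb R^D$ and $m(Z,\vartheta)=G(\beta^\top X,W,\theta)$. Abbreviate $g(B^\top X,W)$ to $g(Z)$. Let $\vartheta_0$ be the true parameter and $\dot m(z)$ the gradient of $m(z,\cdot)$ at $\vartheta_0$. All error laws have mean zero and finite variance. The laws of an i.i.d. sample $(z_i,y_i)_{i\le n}$ under (1.1) and (1.2) are $P^0_F$ and $P^1_F$. We write $f$ for $F$ when there is a density.

We call $g$ a *departure* if $Eg^2(Z)<\infty$ and $g(Z)$ is not almost surely of the form $b_0+b^\top\dot m(Z)$. To first order, the excluded functions only change the parameter or the location of the error.

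Let $\Phi_n^0$ be the *reduced test*, that is, ZGZ's test with $\hat q$ replaced by one. A test $\Phi_n$ is *adaptive-to-model* if $P_F^0(\Phi_n\ne\Phi_n^0)\to0$ for every $F$. A *switch* is a sequence of events $A_n$, determined by the sample, such that
$$P_F^0(A_n)\to0\qquad\text{for every }F.$$

If $\Phi_n$ is adaptive-to-model, then $\{\Phi_n\ne\Phi_n^0\}$ is a switch. So is $\{\hat q\ne1\}$, for any $\hat q$ that is consistent under $H_0$. Conversely, a switch gives the adaptive-to-model test $\max\{\Phi_n^0,I(A_n)\}$, as in the power enhancement principle of Fan et al. (2015). It is therefore enough to study switches. Those constructed below do not depend on $\vartheta_0$, $g$ or the law of $Z$.

### 2.2 Root-$n$ alternatives

Let $\mathcal I(F)=\int (f')^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I(F)=\infty$ otherwise.

**Theorem 2.1.** *Let $C_n=n^{-1/2}$ and $Eg^2(Z)<\infty$.*

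*(i) If $\mathcal I(F)<\infty$, every switch satisfies $P_F^1(A_n)\to0$.*

*(ii) If $\mathcal I(F)=\infty$ and Conditions A1 and A2 hold, there is a switch, depending on $F$, such that $P_F^1(A_n)\to1$ for every departure $g$.*

*(iii) For every switch and every $g$, there is an $F$ with $\mathcal I(F)=\infty$ and $\liminf_nP_F^1(A_n)=0$.*

**Remark 2.1.** Take standard normal $(X,W,\epsilon)$, $G=\beta^\top X+\theta W$ with $\beta=(1,0,\dots,0)^\top$, and $g=X_2^3-3X_2$. This departure is orthogonal to $\dot m$ and to all square-integrable functions of $(X_1,W)$, so it produces no drift in the reduced test. By (i), no adaptive-to-model test does better, whatever estimate of $q$ it uses.

Part (i) is a standard contiguity argument; compare Kock and Preinerstorfer (2019). The dichotomy between (i) and (ii) resembles that of Shepp (1965). Part (iii) shows that a single switch cannot serve all laws with infinite information. This leads us to quantify the roughness of the density.

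## 3 A lower bound for rough error densities

For $u\in L_2(\mathbb R)$ let $\varpi_u(t)=\sup_{|h|\le t}\|u(\cdot-h)-u\|_2$. For $0<\gamma<1$, let $\mathcal F_\gamma$ consist of the bounded densities $f$, with mean zero and finite variance, such that
$$c\,t^\gamma\le\varpi_f(t)\le c'\,t^\gamma,\qquad 0<t\le1, \tag{3.1}$$
for some $c,c'>0$. This is a self-similarity condition, like that of Giné and Nickl (2010). The centred uniform and exponential densities belong to $\mathcal F_{1/2}$. Let $f_0$ be the standard normal density.

**Theorem 3.1.** *Let $0<\gamma<1$. There is a prior $\Pi$, not depending on $n$, on continuous symmetric densities $f\in\mathcal F_\gamma$ with $f_0/2\le f\le3f_0/2$, for which the following holds. Let $G$, $\vartheta_0$ and the law of $Z$ be arbitrary, and let $Eg(Z)=0$ and $Eg^2(Z)=1$.*

*(i) For all $n\ge2$ and a constant $c_\gamma$ depending only on $\gamma$,*
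$$\Big\|\int P_f^1\,d\Pi-\int P_f^0\,d\Pi\Big\|_{\rm TV}\le c_\gamma\,(C_n/r_n)^\gamma .$$

*(ii) Let $C_n=o(r_n)$. If a test has asymptotic level at most $\alpha$ at each $f\in\mathcal F_\gamma$, then for some fixed $f\in\mathcal F_\gamma$ the lower limit of its power is at most $\alpha$.*

*(iii) Let $C_n=o(r_n)$. If $P_f^0(\hat q=1)\to1$ for each $f\in\mathcal F_\gamma$, then $\limsup_nP_f^1(\hat q=1)=1$ for some fixed $f\in\mathcal F_\gamma$, whatever the true $q$.*

**Remark 3.1.** No argument with a single error density can give this bound. By Lemma A.2, each $f\in\mathcal F_\gamma$ is at squared Hellinger distance at least a multiple of $|t|^{2\gamma}$ from its shift by $t$, for $|t|\le1$. If $f$, $\vartheta_0$ and $g$ were known, the likelihood ratio test would thus be consistent once $n^{1/(2\gamma)}C_n\to\infty$. At $\gamma=1/2$, not knowing $f$ changes $n^{-1}$ into $n^{-3/4}$. The theorem is a statement about the class; a test designed for one member can do better at that member.

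## 4 A test that attains the bound and its properties

### 4.1 Test statistic construction

Put $e_i=e_i(\vartheta)=y_i-m(z_i,\vartheta)$. A *score vector* is a function $s=(s_1,\dots,s_n)$ of $(e_1,\dots,e_n)$ with $\sum_is_i=0$. With $0/0=0$, define
$$R(\vartheta)=\Bigg\{\frac{\sum_{i,j}s_is_j\exp(-\|z_i-z_j\|^2/2)}{\sum_is_i^2}\Bigg\}^{1/2}. \tag{4.1}$$
This is a normalised statistic of the type of Bierens (1982), with scores in place of residuals. Dependence between residuals and covariates was also used for model checking by Sen and Sen (2014).

For $K\in\{1,2,4,\dots\}$, let $R_{\gamma,K}(\vartheta)$ be (4.1) with
$$s_i=\sum_{j\ne i}\kappa(e_i-e_j),\qquad \kappa(t)=\int_0^K\omega\,\lambda_\gamma(\omega)\sin(\omega t)\,d\omega,\qquad \lambda_\gamma(\omega)=\min(1,n\omega^{-2\gamma-1}). \tag{4.2}$$
The scores sum to zero because $\kappa$ is odd. The weight $\lambda_\gamma$ damps the frequencies at which $f$ cannot be estimated. A similar weighting is used in time delay estimation (Knapp and Carter 1976).

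A root-$n$ estimate $\hat\vartheta_n$ cannot simply be plugged in, because its error may greatly exceed $C_n$. In the spirit of Berger and Boos (1994), we instead require every point of
$$\hat\Theta_n=\{\vartheta:\|\vartheta-\hat\vartheta_n\|\le n^{-1/3}\}$$
to be rejected. Different points may be rejected at different frequencies $K$. Given $\rho_n\to0$ with $\rho_n/r_n\to\infty$, set
$$A_n=\big\{\text{for each }\vartheta\in\hat\Theta_n\text{ there is }K\le1/\rho_n\text{ with }R_{\gamma,K}(\vartheta)>(Kr_n)^{-\gamma/2}\big\}.$$
For unknown $\gamma$, let $\mathcal G_n$ be the set of multiples of $1/\log n$ in $(0,1)$, and set
$$A_n^*=\Big\{\max_{\gamma'\in\mathcal G_n,\ K\le n^2}R_{\gamma',K}(\vartheta)>2\sqrt{\log\log n}\ \text{ for each }\vartheta\in\hat\Theta_n\Big\}.$$

### 4.2 Behaviour under the null

**Lemma 4.1.** *Under $H_0$, for every $F$, every score vector and every $t>0$, $P_F^0\{R(\vartheta_0)>1+t\}\le e^{-t^2}$.*

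**Theorem 4.1.** *Under Conditions A1 and A2, both $A_n$ and $A_n^*$ are switches.*

**Remark 4.1.** No roughness is assumed here. Adding either event to the rejection region of ZGZ's test, or of the reduced test, leaves the asymptotic level unchanged for every error law. It cannot lower the power.

### 4.3 Power study

**Theorem 4.2.** *Assume Conditions A1–A3. Let $f\in\mathcal F_\gamma$ with $0<\gamma<1$, let $g$ be a departure, and let $C_n\to0$.*

*(i) If $C_n\ge\rho_n$, then $P_f^1(A_n)\to1$.*

*(ii) If $C_n\ge r_n(4\log\log n)^{1/\gamma}$, then $P_f^1(A_n^*)\to1$.*

Since $\rho_n/r_n$ may diverge arbitrarily slowly, (i) matches Theorem 3.1, including the logarithm at $\gamma=1/4$. The rate does not involve $p_1$, $p_2$ or $q$. By (ii), one adaptive-to-model test is consistent against every departure at $C_n=n^{-1/2}$, for every density in $\bigcup_\gamma\mathcal F_\gamma$.

**Remark 4.2.** The change at $\gamma=1/4$ has an informal explanation. The density of $\epsilon_1-\epsilon_2$ at $t$ is $\|f\|_2^2-\frac12\|f(\cdot-t)-f\|_2^2$. It has a cusp of order $2\gamma$ at zero, wherever the irregularities of $f$ lie. For $\gamma\le1/4$, the test locates this cusp as well as if the pairs of residuals were independent. For $\gamma>1/4$, the dependence between pairs is the limiting factor.

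The same arguments apply to the fixed-density question mentioned in the Introduction.

**Corollary 4.1.** *Suppose that $\mu+\epsilon_1,\dots,\mu+\epsilon_n$ are observed, where the errors have an unknown symmetric density $f\in\mathcal F_\gamma$.*

*(i) For every estimate $\hat\mu_n$ and every $C_n=o(r_n)$, there is a fixed pair $(\mu,f)$ with $\limsup_nP(|\hat\mu_n-\mu|\ge C_n)\ge1/2$.*

*(ii) If $\rho_n\to0$ and $\rho_n/r_n\to\infty$, there is a randomised estimate with $P(|\hat\mu_n-\mu|<\rho_n)\to1$ for every such pair.*

## 5 Discussion

The loss of the omnibus property that ZGZ found at $n^{-1/2}$ is not a defect of their estimate of $q$ when the error has finite information. It is then forced by model adaptation itself. For errors in $\mathcal F_\gamma$ the limit moves to $r_n$, and model adaptation costs nothing in rate.

Our positive results detect a departure without estimating $q$, and we have not shown that $q$ itself can be recovered at the rate $r_n$. They concern a fixed $g$ and rely on the independence of the error, so they do not cover the heteroscedastic models in Section 6 of ZGZ. We do not know whether an iterated logarithm is necessary when $\gamma$ is unknown. Finally, the search over $\hat\Theta_n$ is non-convex, and we make no claim about computation or finite-sample performance.

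## Appendix

### Conditions

**A1.** The function $m(z,\cdot)$ is continuous. On a ball around $\vartheta_0$ it has continuous partial derivatives of orders $1,\dots,D+1$. These are bounded in absolute value by a function $M(z)\ge1$ with $EM^{2D}(Z)<\infty$.

**A2.** There is an estimate with $\hat\vartheta_n-\vartheta_0=O_p(n^{-1/2}+C_n)$ under $H_{1n}$, and under $H_0$ with $C_n=0$.

**A3.** The matrix ${\rm Cov}\{\dot m(Z)\}$ is nonsingular. A free additive intercept, if present, is omitted from $\vartheta$ here and in Lemma A.4, because it cancels from (4.2).

Condition A2 is the usual property of least squares. Below, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants implicit in $\lesssim$ and $\asymp$ never depend on $n$, $K$ or $\vartheta$. In Lemma A.1 and the proof of Theorem 3.1 they depend only on $\gamma$. Theorem 2.1 is proved last because it uses the notation of the other proofs.

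### Three preliminary lemmas

Both bounds are governed by
$$J_n(K)=\int_0^K\omega^{1-2\gamma}\lambda_\gamma(\omega)\,d\omega,\qquad \Lambda_n(t)=nt^2J_n(1/t).$$

**Lemma A.1.** *For $n\ge2$, we have $\Lambda_n(t)\lesssim(t/r_n)^{2\gamma}$ when $t\le r_n$, and $\Lambda_n(t)\gtrsim(t/r_n)^{2\gamma}$ when $t\ge r_n$. Also $n^2r_n^{4\gamma+1}\lesssim1$.*

*Proof.* Let $K_*=n^{1/(2\gamma+1)}$, so that $K_*^3=n^2K_*^{1-4\gamma}$. For $K\ge K_*$,
$$nJ_n(K)=\frac{K_*^3}{2-2\gamma}+n^2\int_{K_*}^K\omega^{-4\gamma}d\omega .$$
In the three cases of (1.3) this has order $K_*^3$, $n^2\{1+\log(K/K_*)\}$ and $n^2K^{1-4\gamma}$, respectively. As $1/r_n\ge K_*$, substitution gives $\Lambda_n(r_n)\asymp1$. Next,
$$\Lambda_n(t)/t^{2\gamma}=n\int_0^1u^{1-2\gamma}\lambda_\gamma(u/t)\,du$$
is nondecreasing in $t$. This gives the first two claims. The last follows from (1.3), since $3/(4\gamma+2)\ge2/(4\gamma+1)$ for $\gamma\ge1/4$. ∎

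**Lemma A.2.** *Let $f\in\mathcal F_\gamma$ have characteristic function $\varphi$. Then, for $K\ge1$,*
$$\int_0^K\omega^2\lambda_\gamma(\omega)|\varphi(\omega)|^2d\omega\asymp J_n(K).$$
*Moreover, $H^2\{f,f(\cdot-t)\}\gtrsim|t|^{2\gamma}$ for $|t|\le1$.*

*Proof.* Plancherel's identity gives
$$\|f(\cdot-h)-f\|_2^2=\frac2\pi\int_0^\infty(1-\cos\omega h)|\varphi(\omega)|^2d\omega. \tag{A.1}$$
For $|h|\le t$ we have $1-\cos\omega h\le2\min(1,t^2\omega^2)$. The average of $1-\cos\omega h$ over $h\in[0,t]$ is at least a constant times this minimum. Hence (3.1) yields
$$\int_0^\infty\min(1,t^2\omega^2)|\varphi|^2d\omega\asymp t^{2\gamma},\qquad 0<t\le1.$$
Put $S(u)=\int_0^u\omega^2|\varphi|^2d\omega$. For $u\ge1$ it follows that $S(u)\lesssim u^{2-2\gamma}$ and $\int_u^\infty|\varphi|^2\lesssim u^{-2\gamma}$.

Splitting the integral at $A/t$, with $A\ge1$, now gives $t^{2\gamma}\lesssim t^2S(A/t)+A^{-2\gamma}t^{2\gamma}$. For a large fixed $A$, this shows that $S(u)\gtrsim u^{2-2\gamma}$ when $u\ge A$. The bound extends to $u\ge1$ because $S(1)>0$.

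The function $\lambda_\gamma$ is nonincreasing and equals one on $[0,1]$. Thus $\lambda_\gamma I_{[0,K]}$ is a mixture of indicators $I_{[0,u]}$ with $1\le u\le K$. Mixing the relation $S(u)\asymp\int_0^u\omega^{1-2\gamma}d\omega$ proves the first claim.

Finally, (A.1) gives $\|f(\cdot-t)-f\|_2^2\gtrsim t^2S(1/|t|)\gtrsim|t|^{2\gamma}$. The left side is at most $4\|f\|_\infty H^2\{f,f(\cdot-t)\}$. ∎

The next lemma reduces the distance between two mixtures to a question about one observation.

**Lemma A.3.** *Let $\Pi$ be any prior on positive densities, and let $Eg=0$ and $Eg^2=1$. Draw $f$ from $\Pi$ and then the errors from $f$, and put $\hat f=E(f\mid\epsilon_1,\dots,\epsilon_{n-1})$. If $\zeta$ is an independent standard normal variable, then*
$$H^2\Big(\int P_f^0\,d\Pi,\int P_f^1\,d\Pi\Big)\le3n\,E\,H^2\{\hat f,\hat f(\cdot-C_n\zeta)\}.$$

*Proof.* Let $p(x)=\int\prod_if(x_i)\,d\Pi$ on $\mathbb R^n$, and let $d_i=C_ng(z_i)$. Given the covariates, the residuals at $\vartheta_0$ have density $p$ under the first mixture and $p(\cdot-d)$ under the second.

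Let $\nu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt p$. Let $\varphi_d$ be the characteristic function of $d_1$. By Plancherel's identity and the independence of the $d_i$, the left side of the claim equals
$$E\|\sqrt p(\cdot-d)-\sqrt p\|_2^2=2\int\Big\{1-{\rm Re}\prod_i\varphi_d(\omega_i)\Big\}d\nu .$$
Since $d_1$ has mean zero and variance $C_n^2$,
$$\Big|1-\prod_i\varphi_d(\omega_i)\Big|\le\sum_i\min(2,C_n^2\omega_i^2/2)\le3\sum_i\big(1-e^{-C_n^2\omega_i^2/2}\big).$$
By Plancherel's identity again, $2\int(1-e^{-C_n^2\omega_i^2/2})d\nu$ is the expected squared Hellinger distance between $p$ and its shift by $C_n\zeta$ in coordinate $i$ alone. By symmetry we may take $i=n$. This shift preserves the law of the first $n-1$ coordinates and shifts the conditional density $\hat f$ of the last one. ∎

### Proof of Theorem 3.1

*Step 1. The prior.* Let $\psi$ be a twice continuously differentiable orthonormal wavelet supported in $[0,L]$, where $L$ is an integer (Daubechies 1992). In particular $\int\psi=0$. Define
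$$\psi_{jk}(x)=2^{(j-1)/2}\psi(2^j|x|-Lk),\qquad j\ge0,\quad0\le k<2^j .$$
These functions are even, orthonormal, twice continuously differentiable and supported in $[-L,L]$. For fixed $j$ their supports have disjoint interiors. Put
$$f_\xi=f_0+\sum_{j,k}b_j\xi_{jk}\psi_{jk},\qquad b_j=\tau2^{-j(\gamma+1/2)},$$
where $\tau>0$ is defined by $\tau\|\psi\|_\infty\sum_j2^{-j\gamma}=f_0(L)/2$. Whenever all $|\xi_{jk}|\le1$, the series converges uniformly, and $f_\xi$ is a continuous symmetric density between $f_0/2$ and $3f_0/2$. Let $\Pi$ be the law of $f_\xi$ when the $\xi_{jk}$ are independent uniform signs.

*Step 2. Membership of $\mathcal F_\gamma$.* Consider $u=\sum_ju_j\in L_2$, where $u_j$ is a combination of the $\psi_{jk}$ at level $j$. Disjointness of the supports gives $\|u_j''\|_2=4^j\|\psi''\|_2\|u_j\|_2$. For $j\le l$,
$$|\langle u_j',u_l'\rangle|=|\langle u_j'',u_l\rangle|\lesssim2^{j-l}\,(2^j\|u_j\|_2)(2^l\|u_l\|_2).$$
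Hence $\|\sum u_j'\|_2^2\lesssim\sum4^j\|u_j\|_2^2$ for any finite set of levels. Use this for the levels with $2^j\le1/\sigma$, and use orthogonality for the others. For $0<\sigma\le1$ and all $t$, we obtain
$$\|u(\cdot-t)-u\|_2^2\lesssim(1+t^2/\sigma^2)\sum_j\min(1,4^j\sigma^2)\|u_j\|_2^2. \tag{A.2}$$
For $u=f_\xi-f_0$ with signs $\xi_{jk}$, we have $\|u_j\|_2^2=\tau^22^{-2j\gamma}$. So (A.2) gives $\varpi_u(\sigma)\lesssim\sigma^\gamma$.

For the reverse bound, let $T_k=[kl_j,(k+1)l_j]$ with $l_j=L2^{-j}$. The function $\psi_{jk}$ has integral zero on $T_k$, and its square has integral $1/2$ there. By the Cauchy–Schwarz inequality,
$$b_j^2=\Big(2\int_{T_k}u\,\psi_{jk}\Big)^2\le\frac1{l_j}\iint_{T_k\times T_k}\{u(x)-u(y)\}^2dx\,dy .$$
Summing over $k$ gives $\tau^22^{-2j\gamma}\le2\varpi_u^2(l_j)$. Moduli of continuity are nondecreasing and $\varpi_{f_0}(t)=O(t)$, so $f_\xi$ satisfies (3.1).

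*Step 3. The posterior mean.* In Lemma A.3 we have $\hat f=f_{\hat\xi}$, where $\hat\xi_{jk}=E(\xi_{jk}\mid\epsilon_1,\dots,\epsilon_{n-1})$. As in Assouad's argument, condition also on all the other signs. By Jensen's inequality this can only increase the second moment of the posterior mean.

Let $f_\pm$ be the two densities that remain possible, and $p_\pm$ their $(n-1)$-fold products. The conditional second moment is
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le nH^2(f_+,f_-)\lesssim nb_j^2,$$
because $f_\pm\ge f_0(L)/2$ on $[-L,L]$. Also $|\hat\xi_{jk}|\le1$. Therefore $\hat u=\hat f-f_0$ satisfies
$$E\|\hat u_j\|_2^2\lesssim2^{-2j\gamma}\lambda_\gamma(2^j). \tag{A.3}$$

*Step 4. Conclusion.* For all $t$,
$$H^2\{\hat f,\hat f(\cdot-t)\}\lesssim t^2+\|\hat u(\cdot-t)-\hat u\|_2^2. \tag{A.4}$$
This is trivial for $|t|>1$. For $|t|\le1$, both densities agree with normal densities outside $[-L-1,L+1]$, and this region contributes $O(t^2)$. On that interval $\hat f$ is bounded below, so the squared $L_2$ distance controls the rest.

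Part (i) is trivial if $C_n>r_n$, so let $\sigma=C_n\le r_n$. By Lemma A.3 and (A.2)–(A.4), the squared Hellinger distance between the mixtures is at most a constant times
$$n\sigma^2+n\sum_j\min(1,4^j\sigma^2)2^{-2j\gamma}\lambda_\gamma(2^j)\lesssim\Lambda_n(\sigma)+n^2\sigma^{4\gamma+1}\lesssim(\sigma/r_n)^{2\gamma}.$$
In the first inequality, each term with $2^j\le1/\sigma$ is compared with the integral defining $J_n$ over $[2^{j-1},2^j]$. The other terms use $\lambda_\gamma(2^j)\le n2^{-j(2\gamma+1)}$. The second inequality is Lemma A.1. Total variation is at most $H$, which proves (i).

For a test $\Phi_n$ as in (ii), part (i) and two applications of Fatou's lemma give
$$\int\liminf_nE_f^1\Phi_n\,d\Pi\le\liminf_n\int E_f^1\Phi_n\,d\Pi\le\limsup_n\int E_f^0\Phi_n\,d\Pi\le\alpha .$$
This proves (ii). Part (iii) is the case $\Phi_n=I(\hat q\ne1)$, $\alpha=0$. ∎

### Proofs of Lemma 4.1 and Theorem 4.1

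Let $a(z)$ be the function $t\mapsto\exp({\rm i}\,t^\top z)$, viewed as an element of $L_2\{N(0,I_{p_1+p_2})\}$. Then $\langle a(z),a(z')\rangle=\exp(-\|z-z'\|^2/2)$, and
$$R=\|U\|/\|s\|,\qquad U=\sum_is_i\,a(z_i).$$

Under $H_0$ the scores at $\vartheta_0$ are independent of the covariates. Condition on them, with $s\ne0$. Since $\sum_is_i=0$, we have $ER^2=E\|a(Z)-Ea(Z)\|^2\le1$. Changing $z_i$ changes $R$ by at most $\sqrt2|s_i|/\|s\|$. The bounded differences inequality (McDiarmid 1989) now gives Lemma 4.1.

By A2, $\vartheta_0\in\hat\Theta_n$ with probability tending to one. Put
$$x_K=1/(Kr_n).$$
For $K\le1/\rho_n$, these numbers form a geometric progression whose smallest term is at least $\rho_n/r_n\to\infty$. Hence
$$P_F^0(A_n)\le o(1)+\sum_{K\le1/\rho_n}\exp\{-(x_K^{\gamma/2}-1)^2\}\to0 .$$
The event $A_n^*$ involves $O(\log^2n)$ statistics. At $\vartheta_0$, each exceeds its threshold with probability at most $(\log n)^{-4+o(1)}$. So $P_F^0(A_n^*)\to0$ as well. ∎

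### Proof of Theorem 4.2

For $h\in L_2$, define $\mathcal Ch=E[a(Z)\{h(Z)-Eh(Z)\}]$. By uniqueness of Fourier transforms, $\mathcal Ch=0$ only if $h(Z)$ is almost surely constant. Write
$$\delta(\vartheta)=C_n+\|\vartheta-\vartheta_0\|,\qquad N(z)=|g(z)|+\sqrt D\,M(z).$$
Then $e_i=\epsilon_i+\Delta(z_i)$, where $\Delta=C_ng+m(\cdot,\vartheta_0)-m(\cdot,\vartheta)$. By A1, for $\vartheta$ near $\vartheta_0$,
$$|\Delta|\le\delta N,\qquad \Delta=\ell+O(\delta^2M),\qquad \ell=C_ng-(\vartheta-\vartheta_0)^\top\dot m. \tag{A.5}$$

**Lemma A.4.** *Assume A1 and A3. Let $f\in\mathcal F_\gamma$, $\rho_n/r_n\to\infty$ and $|\gamma_n-\gamma|\le1/\log n$. Suppose that either $g$ is a departure, or $C_n=0$ and $g=0$. There is a $\delta_0>0$ such that, with probability tending to one, each $\vartheta$ with $\rho_n\le\delta(\vartheta)\le\delta_0$ satisfies $R_{\gamma_n,K}(\vartheta)>x_K^{\gamma/2}$ for some $K\le1/\rho_n$.*

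*Proof.* Write $\lambda=\lambda_{\gamma_n}$ and $J=J_n(K)$, and let $\kappa$ be the kernel (4.2) built from $\lambda$. For large $n$ we have $1/\rho_n\le n^2$, and $e^{-4}\le\lambda/\lambda_\gamma\le e^4$ on $(0,n^2]$. By Lemma A.2,
$$\Gamma_K:=\int_0^K\omega^2\lambda|\varphi|^2d\omega\asymp J .$$

*Step 1. The mean.* By A3, the images under $\mathcal C$ of the coordinates of $\dot m$ are linearly independent. If $g$ is a departure, they remain so when $\mathcal Cg$ is added. By (A.5) there is therefore a $c_0>0$ with $\|\mathcal C\Delta\|\ge2c_0\delta$ for all small $\delta$.

We have
$$E\kappa(\epsilon_1-\epsilon_2+t)=\int_0^K\omega\lambda|\varphi|^2\sin(\omega t)\,d\omega .$$
Since $|\sin x-x|\le2|x|\min(1,|x|)$, this differs from $\Gamma_Kt$ by at most $2\Gamma_K|t|\min(1,K|t|)$. Take $t=\Delta(z_1)-\Delta(z_2)$, and note that $E\{a(z_1)\,t\}=\mathcal C\Delta$. If $K\delta\le\eta$ and $N_{12}=N(z_1)+N(z_2)$, then
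$$\Big\|\frac{EU}{n(n-1)}-\Gamma_K\,\mathcal C\Delta\Big\|\le2\Gamma_K\delta\,E\{N_{12}\min(1,\eta N_{12})\}.$$
By dominated convergence, we can fix $\eta\in(0,1]$ so that the right side is at most $c_0\Gamma_K\delta$. For small $\delta$ and $\eta/2<K\delta\le\eta$, Lemma A.1 then gives
$$\frac{\|EU\|}{(n^3J)^{1/2}}\gtrsim\delta\,(nJ)^{1/2}\gtrsim\Lambda_n(1/K)^{1/2}\gtrsim x_K^\gamma. \tag{A.6}$$

*Step 2. The fluctuations.* Write $\vartheta=\vartheta_0+v/K$ with $v\in[-1,1]^D$. Take $K\ge K_0$, where $K_0$ is large enough for this cube to lie in the ball of A1. We claim that
$$\Xi_K=\frac{\sup_v\big(\|U-EU\|^2+\|s\|^2\big)}{n^3J}\qquad\text{satisfies}\qquad E\,\Xi_K\lesssim1. \tag{A.7}$$
For a Hilbert-valued function $V$ with $D$ continuous derivatives, applying the one-dimensional Sobolev inequality in each coordinate gives
$$\sup_v\|V\|^2\lesssim\sum_{\iota\in\{0,1\}^D}\int_{[-1,1]^D}\|\partial^\iota V\|^2dv .$$
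It is thus enough to bound the second moments of $\partial^\iota(U-EU)$ and $\partial^\iota s$ by a multiple of $n^3J$, at each fixed $v$. Differentiation under the expectation is justified by A1.

By the chain rule, both $\partial^\iota\kappa(e_i-e_j)$ and its product with $a(z_i)$ are sums of boundedly many terms
$$h_{ij}=k(e_i-e_j)\,Q(z_i,z_j),\qquad k=K^{-l}\kappa^{(l)},\quad0\le l\le D,$$
with $\|Q(z_i,z_j)\|\lesssim\{M(z_i)+M(z_j)\}^D$. The Fourier transform of $k$ vanishes outside $[-K,K]$, and its modulus is at most a constant times $|\omega|\lambda(|\omega|)$. Using $\lambda\lesssim n\omega^{-2\gamma-1}$ and $\lambda\le1$, respectively,
$$\|k\|_2^2\lesssim\int_0^K\omega^2\lambda^2\lesssim nJ,\qquad \|k*f\|_2^2\lesssim\int_0^K\omega^2\lambda^2|\varphi|^2\lesssim J .$$
The second bound also holds with $f$ reflected.

Let $O_i=(z_i,\epsilon_i)$. Condition on $(z_1,z_2)$, and use the boundedness of $f$, Jensen's inequality and $E\|Q\|^2\lesssim1$. This gives
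$$E\|h_{12}\|^2\lesssim nJ,\qquad E\|E(h_{12}\mid O_1)\|^2+E\|E(h_{12}\mid O_2)\|^2\lesssim J .$$
Hoeffding's decomposition now yields
$$E\Big\|\sum_{i\ne j}(h_{ij}-Eh_{ij})\Big\|^2\lesssim n^3J+n^2\cdot nJ .$$
Conditioning on $O_i$ yields
$$\sum_iE\Big\|\sum_{j\ne i}h_{ij}\Big\|^2\lesssim n\,(n^2J+n\cdot nJ).$$
These two bounds prove (A.7).

*Step 3. Conclusion.* By Markov's inequality, the probability that $\Xi_K>x_K^{\gamma/2}$ for some $K_0\le K\le1/\rho_n$ is at most a constant times
$$\sum_{K\le1/\rho_n}x_K^{-\gamma/2}\lesssim(r_n/\rho_n)^{\gamma/2}\to0 .$$
Work on the complementary event. Take $\delta_0\le\eta/(2K_0)$ small enough for Step 1.

Given $\vartheta$ with $\rho_n\le\delta\le\delta_0$, choose the power of two $K$ with $\eta/2<K\delta\le\eta$. Then $K_0\le K\le1/\rho_n$, and $\vartheta$ lies in the cube of Step 2. By (A.6), for a constant $c>0$,
$$R_{\gamma_n,K}(\vartheta)\ge\frac{c\,x_K^\gamma-x_K^{\gamma/4}}{x_K^{\gamma/4}}>x_K^{\gamma/2}.$$
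The last inequality holds for large $n$, uniformly in $\vartheta$, because $x_K\ge\rho_n/r_n\to\infty$. ∎

We can now prove Theorem 4.2. By A2 and $\rho_n\le C_n\to0$, with probability tending to one every $\vartheta\in\hat\Theta_n$ has $\rho_n\le\delta(\vartheta)\le\delta_0$. Lemma A.4 with $\gamma_n=\gamma$ gives (i).

For (ii), take $\rho_n=r_n(4\log\log n)^{1/\gamma}$ and let $\gamma_n$ be a point of $\mathcal G_n$ nearest to $\gamma$. Then $x_K^{\gamma/2}\ge2\sqrt{\log\log n}$ for all $K\le1/\rho_n$, and Lemma A.4 applies again. ∎

### Proof of Corollary 4.1

Multiply the observations by independent uniform signs $x_i$. This gives $y_i=\mu x_i+x_i\epsilon_i$. By symmetry, $x_i\epsilon_i$ has density $f$ and is independent of $x_i$. We are therefore in model (1.1) with $m(x,\mu)=\mu x$, and the original observations are $x_iy_i$. Conditions A1–A3 hold, with their sample mean as $\hat\vartheta_n$.

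For (i), let $\pi_n(\mu)=\int P_{\mu,f}(|\hat\mu_n-\mu|\ge C_n)\,d\Pi$. An estimate cannot be at distance less than $C_n$ from both $\mu$ and $\mu+2C_n$. Theorem 3.1(i), with $g(x)=x$, thus gives
$$\pi_n(\mu)+\pi_n(\mu+2C_n)\ge1-o(1)$$
uniformly in $\mu$. Hence $\int_0^1\pi_n(\mu)\,d\mu\ge1/2-o(1)$. Fatou's lemma for upper limits, applied under $d\mu\,d\Pi$, gives the required pair.

For (ii), let $\hat\mu_n$ be the smallest point of $\hat\Theta_n$ at which none of the inequalities defining $A_n$ holds. Use the sample mean if there is no such point. By the proof of Theorem 4.1, $\mu$ is such a point with probability tending to one. By Lemma A.4 with $C_n=0$, all such points are at distance less than $\rho_n$ from $\mu$, again with probability tending to one. ∎

### Proof of Theorem 2.1

(i) If $\mathcal I(F)<\infty$, then $\sqrt f$ has a derivative in $L_2$, and $\|\sqrt f(\cdot-t)-\sqrt f\|_2^2\le t^2\mathcal I(F)/4$. By dominated convergence, the family $Y=m(Z,\vartheta_0)+tg(Z)+\epsilon$ is differentiable in quadratic mean at $t=0$. Hence $P_F^1$ is contiguous to $P_F^0$ (van der Vaart 1998, Theorem 7.2 and Example 6.5).

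(ii) By Theorem 4.2 of Huber (1981), $\mathcal I(F)$ is the supremum of $(\int\chi'dF)^2/\int\chi^2dF$ over compactly supported, continuously differentiable $\chi$ with $\int\chi^2dF>0$. After smoothing, we obtain compactly supported, twice continuously differentiable $\chi_k$ with
$$E\chi_k^2(\epsilon)\le1,\qquad E\chi_k'(\epsilon)\ge k^2 .$$
Let $k=k_n\to\infty$ so slowly that the first two derivatives of $\chi=\chi_{k_n}$ are eventually bounded by $\log n$. In (4.1) take $s_i=\chi(e_i)-n^{-1}\sum_j\chi(e_j)$. By Lemma 4.1 and A2, the events $\{R(\vartheta)>k_n\text{ for all }\vartheta\in\hat\Theta_n\}$ form a switch.

Under $P_F^1$ we may restrict attention to $\|\vartheta-\vartheta_0\|\le2n^{-1/3}$. The following bounds are uniform on this ball. By (A.5),
$$\chi(e_i)=\chi(\epsilon_i)+\chi'(\epsilon_i)\,\ell(z_i)+O\{n^{-2/3}(\log n)N^2(z_i)\}.$$
Insert this into $U=\sum_i\{a(z_i)-\bar a\}\chi(e_i)$, where $\bar a=n^{-1}\sum_ia(z_i)$. The first term contributes $O_p(n^{1/2})$ and the last $O_p(n^{1/3}\log n)$. If $h$ is $g$ or a coordinate of $\dot m$, Chebyshev's inequality gives
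$$\sum_i\{a(z_i)-\bar a\}\chi'(\epsilon_i)h(z_i)=nE\chi'(\epsilon)\,\mathcal Ch+O_p(n^{1/2}\log n).$$
The coefficients of these functions in $\ell$ are $O(n^{-1/3})$. Thus $U=nE\chi'(\epsilon)\,\mathcal C\ell+O_p(n^{1/2})$.

As $g$ is a departure, $\mathcal Cg$ has a positive distance $c$ from the space $\{\mathcal C(b^\top\dot m):b\in\mathbb R^D\}$. So $\|\mathcal C\ell\|\ge cn^{-1/2}$. Also
$$\|s\|\le\Big\{\sum_i\chi^2(\epsilon_i)\Big\}^{1/2}+O(n^{-1/3}\log n)\Big\{\sum_iN^2(z_i)\Big\}^{1/2}=O_p(n^{1/2}).$$
Therefore $\|U\|-k_n\|s\|\ge n^{1/2}\{ck_n^2-O_p(k_n)\}$, which is positive with probability tending to one.

(iii) The densities with mean zero and finite variance form a complete metric space under the norm $\int(1+x^2)|f(x)|\,dx$. Those with finite information are dense, by convolution with normal densities. Each set $\{\mathcal I\le k\}$ is closed, by the formula in (ii). It has empty interior, because mixing a continuous density with a small amount of a centred uniform density creates a jump.

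For each $n$, the map $f\mapsto P_f^1(A_n)$ is continuous. So $\bigcup_{n\ge k}\{f:P_f^1(A_n)<1/k\}$ is open, and it is dense by (i). By Baire's theorem, some $f$ belongs to all these open sets and to none of the sets $\{\mathcal I\le k\}$. This $f$ has the stated properties. ∎
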